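\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsfonts, amssymb, amsmath}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Short Analysis of the Reconnection Algorithm for Facility Location under Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Analysis of the Reconnection Algorithm}
\institute{}
\maketitle

\begin{abstract}
Pfisterer, Hillebrand and Suppakitpaisarn gave a locally differentially private algorithm for facility location with linear facility costs. On dense instances it has a constant approximation ratio, up to an additive error. We give a short, self-contained proof of their main theorem, for the same algorithm and under the same assumptions. The original proof bounds the cost of reconnecting clients and the cost of spare capacity by two separate case analyses. We prove one sharper bound on the reconnection cost and obtain the other bound by averaging it with a triangle inequality. This also lowers the constant in the reconnection term from $4$ to $2$.

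\keywords{Local differential privacy \and Facility location \and Approximation algorithms}
\end{abstract}

\section{Introduction}

In the facility location problem, we open facilities at some of the $n$ points of a metric space and send every client to one of them, paying for the facilities and for the distances travelled. A good solution can reveal where the clients are. Differential privacy (DP) \cite{dwork} limits this leakage when a trusted party holds the data. Local differential privacy (LDP) \cite{kasiviswanathan} does so without such a party.

Gupta et al.~\cite{gupta} proved that DP forces an approximation ratio of $\Omega(\sqrt n)$. They therefore allowed the algorithm to announce a super-set of the facilities and to pay only for those in use. In that setting, Esencayi et al.~\cite{esencayi} reached the ratio $O(\log n/\varepsilon)$, and Manurangsi~\cite{manurangsi} showed that the ratio must grow with $n$. For LDP, Cohen-Addad et al.~\cite{cohen} obtained the ratio $O(n^{1/4}/\varepsilon^2)$ on hierarchically well-separated trees.

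Pfisterer, Hillebrand and Suppakitpaisarn~\cite{phs} avoided the super-set assumption by making the price of a facility proportional to its capacity. Their \emph{reconnection algorithm} merges nearby facilities, estimates each load from noisy reports, and adds a safety margin. Suppose that every ball of radius $\delta$ contains at least $\gamma^2\ln^2 n$ locations, let $b_{avg}$ be the average number of clients per location, and put
\begin{equation}\label{eq:lambda}
  \lambda=\frac{2\ln(2n/\alpha)}{\varepsilon\,\gamma\ln n}.
\end{equation}
Their main theorem \cite[Theorem~7]{phs} states that some capacity is exceeded with probability at most $\alpha$, and bounds the expected cost by
\begin{equation}\label{eq:old}
  (1+\lambda)\,OPT+\delta n\,(4b_{avg}+\lambda).
\end{equation}

\subsection{Our Contribution}

We give a simpler proof of this theorem, with $2b_{avg}$ in place of $4b_{avg}$. The proof is in Section~\ref{sec:analysis} and uses no result of \cite{phs}.

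The original proof, which is the only earlier one we know of, has two geometric parts. One bounds the reconnection cost \cite[Lemma~2]{phs}, and the other bounds the price of the margins \cite[Theorem~6]{phs}. Each has its own case analysis. Our observation is that the second part needs none. Let $c(u)$ be the optimal cost of one client at $u$, let $v$ be the facility that the algorithm gives to $u$, and let $f_v$ be its price per unit of capacity. Then
\[
  f_v-d(u,v)\le c(u)\qquad\text{and}\qquad f_v+d(u,v)\le c(u)+2\delta .
\]
The first inequality comes directly from the triangle inequality. The second bounds the reconnection cost, and the average of the two bounds the price of the margins. For the failure probability, \cite{phs} quotes a concentration theorem from Xian et al.~\cite{xian} and gives each facility its own error budget. We use one application of Markov's inequality instead.

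The algorithm, and the idea of spreading each margin over many locations, are due to \cite{phs}. Triangle inequality computations like ours also occur within their case analyses. What we add is to keep the term $d(u,v)$ in both inequalities and to state them for all locations. Greedy selection of well-separated facilities is classical \cite{shmoys,mettu}, and so is the use of exponential moments for sums of Laplace variables \cite{chan,kasiviswanathan}.

The statement in \cite{phs} admits two further readings, which we settle in Section~\ref{sec:additional}. The main proof does not depend on that section. First, their text and proof select the facilities greedily, whereas their pseudocode allows any maximal independent set. We show that \eqref{eq:old} holds for every such set. Second, their cost bound is phrased for the case that the algorithm succeeds, whereas their proof averages over all outcomes of the noise, as our main theorem does. If one conditions on success, \eqref{eq:old} can be false. We show that it becomes true after a small change to either $\lambda$ or the margins.

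\section{Local Differential Privacy}

We use the same $L_1$ notion of privacy as \cite{phs}. One report per location is enough for our purposes.

\begin{definition}[$\varepsilon$-LDP]
A randomized map $\mathcal R$ on $\mathbb Z$ is $\varepsilon$-LDP if
$\Pr[\mathcal R(b)\in A]\le e^{\varepsilon}\Pr[\mathcal R(b')\in A]$
for all measurable $A$ and all $b,b'$ with $|b-b'|=1$. An algorithm is $\varepsilon$-LDP if it sees each private value only through one independent run of such a map.
\end{definition}

The distribution $Lap(1/\varepsilon)$ has density $\frac{\varepsilon}{2}e^{-\varepsilon|y|}$. A variable $Y$ with this distribution is symmetric and has variance $2/\varepsilon^2$. Direct integration gives
\begin{equation}\label{eq:mgf}
  \E[e^{sY}]=(1-s^2/\varepsilon^2)^{-1}\qquad\text{for }|s|<\varepsilon .
\end{equation}

\section{The Setting: Facility Location with Linear Facility Costs}

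\subsection{Problem Statement}

\begin{definition}[FL-Linear \cite{phs}]
An instance consists of a metric space $(V,d)$ with $n\ge2$ locations and, for each $u\in V$, a price $f_u\ge0$ and an integer number of clients $b_u\ge1$. A solution consists of a set $S\subseteq V$, a connection function $h:V\to S$, and real capacities $(k_v)_{v\in S}$. Its cost is
\[
  \sum_{v\in S}k_vf_v+\sum_{u\in V}b_u\,d(u,h(u)).
\]
It is feasible if $k_v\ge\sum_{u:h(u)=v}b_u$ for all $v\in S$.
\end{definition}

Only the numbers $b_u$ are private. An algorithm \emph{succeeds} if its output is feasible and \emph{fails} otherwise. We write $OPT$ for the least cost of a feasible solution, and $b_{avg}=\frac1n\sum_u b_u$.

\subsection{Non-Private Optimum}

Define
\[
  c(u)=\min_{w\in V}\bigl(f_w+d(u,w)\bigr),
\]
and call every minimizer $w$ a \emph{best facility} for $u$. A feasible solution pays at least $c(u)$ for each client at $u$. Using best facilities with no spare capacity pays exactly this amount. Hence
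\begin{equation}\label{eq:opt}
  OPT=\sum_{u\in V}b_u\,c(u)\ \ge\ \sum_{u\in V}c(u).
\end{equation}

\section{The $\varepsilon$-LDP Algorithm with Reconnection}

Fix $\varepsilon>0$ and $0<\alpha<1$, and let $B(v,\delta)=\{u\in V: d(u,v)\le\delta\}$.

\paragraph{Additional Assumption}
As in \cite{phs}, we are given $\delta>0$ and $\gamma\ge1$ with
\begin{equation}\label{eq:dense}
  |B(v,\delta)|\ge\gamma^2\ln^2n\qquad\text{for all }v\in V .
\end{equation}

\subsection{Description of the Algorithm}

The following is Algorithm~3 of \cite{phs}, as described in Section~5.1 of that paper. Ties are broken by any fixed public rule.
\begin{enumerate}
  \item Each location $u$ reports $b'_u=b_u+Y_u$, with independent $Y_u\sim Lap(1/\varepsilon)$. The server performs the remaining steps.
  \item Choose a best facility for every location. \emph{Mark} the locations for which the choice is the location itself.
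  \item Start with $I=\emptyset$ and scan the marked locations by nondecreasing price. Add each one to $I$ unless it is within distance $2\delta$ of a location already in $I$.
  \item The balls $B(v,\delta)$, $v\in I$, are disjoint. If $u$ lies in one of them, let $h(u)$ be its center. Otherwise, let $h(u)$ minimize $f_v+d(u,v)$ over $v\in I$.
  \item For $v\in I$, let $L_v=\{u:h(u)=v\}$ and open $v$ with capacity
  \[
    k_v=\sum_{u\in L_v}b'_u+m_v,\qquad\text{where}\quad
    m_v=\frac2\varepsilon\sqrt{|L_v|}\,\ln\frac{2n}{\alpha}.
  \]
\end{enumerate}
Steps 2--4 use only public data, so $I$, $h$ and the margins $m_v$ are not random.

\subsection{Analysis}\label{sec:analysis}

\begin{theorem}
The reconnection algorithm is $\varepsilon$-LDP.
\end{theorem}
\begin{proof}
The server sees $b_u$ only through $b'_u$. Changing $b_u$ by one changes the density of $b'_u$ at any point by a factor of at most $e^\varepsilon$. \qed
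\end{proof}

\begin{lemma}\label{lem:key}
For every $u\in V$, the facility $v=h(u)$ satisfies
\begin{align}
  f_v-d(u,v)&\le c(u),\label{eq:minus}\\
  f_v+d(u,v)&\le c(u)+2\delta,\label{eq:plus}
\end{align}
and therefore, by averaging, $f_v\le c(u)+\delta$.
\end{lemma}
\begin{proof}
Let $w$ have the lowest price among the best facilities for $u$. Then $w$ is marked. Otherwise some $y\ne w$ has $f_y+d(w,y)\le f_w$, and $y$ is a best facility for $u$ with a lower price.

Since $v$ is marked, $f_v\le f_w+d(v,w)\le c(u)+d(u,v)$, which is \eqref{eq:minus}.

If $d(u,v)\le\delta$, then \eqref{eq:minus} implies \eqref{eq:plus}. If not, $v$ was chosen by the minimization in Step~4. By Step~3, some $x\in I$, possibly $w$ itself, has $f_x\le f_w$ and $d(w,x)\le2\delta$. Thus $f_v+d(u,v)\le f_x+d(u,x)\le c(u)+2\delta$. \qed
\end{proof}

The main theorem follows by summing the lemma over all locations.

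\begin{theorem}\label{thm:main}
The reconnection algorithm fails with probability at most $\alpha$. With $\lambda$ as in \eqref{eq:lambda}, its expected cost is at most
\[
  (1+\lambda)\,OPT+\delta n\,(2b_{avg}+\lambda).
\]
\end{theorem}
\begin{proof}
Let $Z_v=\sum_{u\in L_v}Y_u$, so that the capacity of $v\in I$ minus its load is $m_v+Z_v$. Put $\ell=|L_v|$ and $s=\varepsilon/(2\sqrt\ell)$. By Markov's inequality, \eqref{eq:mgf}, and Bernoulli's inequality $(1-\frac1{4\ell})^\ell\ge\frac34$,
\begin{equation}\label{eq:tail}
  \Pr[m_v+Z_v<0]\le\E\bigl[e^{-s(m_v+Z_v)}\bigr]
  =\frac{\alpha}{2n}\Bigl(1-\frac1{4\ell}\Bigr)^{-\ell}\le\frac{2\alpha}{3n}.
\end{equation}
A union bound over the at most $n$ facilities proves the first claim.

The cost of the output is
\begin{equation}\label{eq:cost}
  \sum_{u\in V}b_u\bigl(f_{h(u)}+d(u,h(u))\bigr)+\sum_{v\in I}(m_v+Z_v)f_v .
\end{equation}
By \eqref{eq:plus} and \eqref{eq:opt}, the first sum is at most $OPT+2\delta n\,b_{avg}$. Since $L_v\supseteq B(v,\delta)$, assumption \eqref{eq:dense} gives $m_v=\lambda\,(\gamma\ln n)\sqrt{|L_v|}\le\lambda|L_v|$. As $\E[Z_v]=0$, the second sum has expectation
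\[
  \sum_{v\in I}m_vf_v\le\lambda\sum_{u\in V}f_{h(u)}
  \le\lambda\sum_{u\in V}\bigl(c(u)+\delta\bigr)\le\lambda\,(OPT+\delta n),
\]
by Lemma~\ref{lem:key} and \eqref{eq:opt}. Adding the two bounds proves the second claim. \qed
\end{proof}

This completes the proof of the main theorem of \cite{phs}. For fixed $\varepsilon$ and $\alpha$, the ratio $1+\lambda$ is bounded independently of $n$.

\section{Additional Theoretical Results}\label{sec:additional}

We now turn to the two other readings mentioned in the introduction. Neither is covered by the argument in \cite{phs}.

\subsection{Arbitrary Independent Set Analysis}

\begin{theorem}
Replace Step~3 by any public choice of a maximal set $I$ of marked locations with pairwise distances greater than $2\delta$. Then the failure probability is at most $\alpha$, and the expected cost is at most \eqref{eq:old}.
\end{theorem}
\begin{proof}
The scanning order was used only for the inequality $f_x\le f_w$ in Lemma~\ref{lem:key}, and only for locations $u$ outside the balls. Maximality still gives $x\in I$ with $d(w,x)\le 2\delta$, and $f_x\le f_w+2\delta$ because $x$ is marked. For these locations, \eqref{eq:plus} therefore holds with $4\delta$, and averaging gives $f_{h(u)}\le c(u)+2\delta$. In particular, the first sum in \eqref{eq:cost} is at most $OPT+4\delta n\,b_{avg}$.

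For the second sum, write $B_v=B(v,\delta)$. By \eqref{eq:dense} and the AM--GM inequality,
\[
  m_v\le\lambda\sqrt{|B_v|\,|L_v|}\le\lambda\bigl(|B_v|+\tfrac12|L_v\setminus B_v|\bigr).
\]
We can thus pay for $\sum_v m_vf_v$ by charging $\lambda f_{h(u)}$ to each location $u$ inside a ball and $\frac12\lambda f_{h(u)}$ to each location outside. Both charges are at most $\lambda(c(u)+\delta)$, so the total is again at most $\lambda(OPT+\delta n)$. \qed
\end{proof}

\subsection{Conditional Cost Analysis}

We return to the greedy Step~3. Conditioning on success biases the noise upwards, and \eqref{eq:old} has no room for this bias. Take $n$ locations at mutual distance $\delta$, with $f_u=b_u=1$ and $\gamma=\sqrt n/\ln n$. Then $OPT=n$, and the algorithm opens a single facility $v$ with $m_v=\lambda n$. The expected cost given success is at least $(1+\lambda)n+\E[Z_v\mid Z_v\ge-m_v]$. The last term is positive and does not depend on $\delta$, so \eqref{eq:old} is exceeded for small $\delta$. Either of the following corrections removes the problem.

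\begin{theorem}
\begin{enumerate}
  \item[(a)] The expected cost of the reconnection algorithm, conditioned on success, obeys the bound of Theorem~\ref{thm:main} with $(1+\alpha/n)\lambda$ in place of $\lambda$.
  \item[(b)] Suppose that each margin $m_v$ is lowered by $\sigma_v=\sqrt{2|L_v|}/\varepsilon$. Then the failure probability is still at most $\alpha$, and the expected cost conditioned on success obeys the bound of Theorem~\ref{thm:main} as it stands.
\end{enumerate}
\end{theorem}
\begin{proof}
The variables $Z_v$ are independent. Conditioning on success therefore conditions each $Z_v$ only on the event that $v$ has enough capacity. By \eqref{eq:cost}, it suffices to bound the conditional mean of the spare capacity of $v$ by $(1+\alpha/n)m_v$ in (a), and by $m_v$ in (b). We drop the index $v$ and keep $\ell$ and $s$ from \eqref{eq:tail}. Let $t=sm=\ln(2n/\alpha)>\ln4$ and $q=2\alpha/(3n)\le\frac13$.

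(a) Since $sm\ge1$, we have $z\le me^{s(z-m)}$ for $z>m$. The symmetry of $Z$ and \eqref{eq:tail} give
\[
  \E[Z\,\mathbf 1_{Z\ge-m}]=\E[Z\,\mathbf 1_{Z>m}]\le m\,\E[e^{s(Z-m)}]\le mq .
\]
Hence $\E[m+Z\mid Z\ge-m]\le m+mq/(1-q)\le(1+\alpha/n)m$.

(b) The new margin $m'=m-\sigma$ is positive, so $\Pr[Z\ge-m']\ge\frac12$. As $\sigma^2$ is the variance of $Z$,
\[
  \E[m'+Z\mid Z\ge-m']\le m'+2\,\E[\max(Z,0)]=m'+\E|Z|\le m'+\sigma=m .
\]
If $\ell\ge2$, the computation in \eqref{eq:tail} gives $\Pr[Z<-m']\le e^{1/\sqrt2}q\le\ell\alpha/n$. If $\ell=1$, this probability equals $\frac12e^{\sqrt2-2t}\le2e^{-t}=\alpha/n$. The sizes $\ell$ sum to $n$, so the failure probability is at most $\alpha$. \qed
\end{proof}

\section{Conclusion and Future Works}

The cost guarantee of the reconnection algorithm rests on one pair of inequalities per location. One of them pays for reconnecting the clients, and their average pays for the margins. The resulting proof is shorter than the original and halves the reconnection term. Because the argument treats each location separately, it may also be useful when the radius $\delta$ varies with the local density.

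\end{document}
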